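\documentclass[12pt,twoside]{report}
\usepackage{amsmath,amssymb,enumerate,geometry}
\title{Sharp regularity of Lyapunov functions in finite-time stability criteria for differential inclusions and neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[chapter]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{prf}{\textbf{Proof.}}{\hfill$\Box$\\}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Hp}{\mathcal{H}^{\psi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nn}{\mathbf{n}}
\begin{document}
\maketitle

\begin{abstract}
The criterion of Matusik, Nowakowski, Plaskacz and Rogowski for strong finite-time stability requires a locally Lipschitz Lyapunov function. We determine how far this can be relaxed among continuous functions with an absolutely continuous epigraph. Suppose that, in the state variable, the right-hand side has a concave one-sided modulus $\omega$ and the Lyapunov function has a concave modulus $\sigma$. The criterion is valid for all such pairs if and only if $\liminf_{r\to0^+}\sigma(r)/\int_0^r ds/\omega(s)$ is finite. For networks on a given graph, with positive H\"older exponents $\beta_{ij}$ of the couplings and $\gamma_i$ of the Lyapunov function, it is valid if and only if $\prod\beta_{ij}\ge\prod(1-\gamma_i)$ along every cycle. After each neuron of a violating cycle is doubled, the failure occurs in an autonomous Hopfield network with nondecreasing activations.\\
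\textbf{Keywords:} finite-time stability, differential inclusions, contingent derivative, Hausdorff measure, neural networks, cycle condition
\end{abstract}

\chapter{Introduction}

This paper concerns two Lyapunov conditions for a differential inclusion $x'\in F(t,x)$ that is measurable in time and upper semicontinuous in the state. They are the weak condition
\begin{equation}\tag{W}
\inf_{w\in F(t,x)}D_\uparrow V(t,x)(1,w)\le -c(t)g(V(t,x))
\end{equation}
and the strong condition
\begin{equation}\tag{S}
\sup_{w\in F(t,x)}D_\downarrow V(t,x)(1,w)\le -c(t)g(V(t,x)),
\end{equation}
imposed for almost all $t$ and all $x\ne0$. Matusik, Nowakowski, Plaskacz and Rogowski \cite{MNPR} proved that, near the origin, (W) makes some solution settle in finite time and (S) makes every solution settle. In the first result $V$ is continuous and its epigraph is absolutely continuous in time. In the second it is locally Lipschitz, and their Remark 2.9 explains why the proof needs this. We ask whether the theorem needs it, and how much regularity of $V$ can be exchanged for regularity of $F$.

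We keep the assumptions on $V$ from the weak theorem. Suppose that in the state variable $F$ has a concave one-sided modulus $\omega$ and $V$ has a concave modulus $\sigma$. Put
\[
\Omega(r)=\int_0^r\frac{ds}{\omega(s)},\qquad \kappa=\liminf_{r\to0^+}\frac{\sigma(r)}{\Omega(r)} .
\]
We prove that (S) implies strong local finite-time stability for all such $F,V$ if and only if $\kappa<\infty$, and that (W) does so if and only if $\kappa=0$ (Theorem \ref{moduli}). In particular, for the right-hand sides of \cite{MNPR} no weaker modulus in $x$ can replace the Lipschitz one. Behind this is a finer statement for jointly upper semicontinuous $F$ whose modulus is locally uniform in time. The Borel sets of times on which (S) may always be replaced by (W) are exactly the null sets of the Hausdorff measure with gauge $\sigma\circ\Omega^{-1}$ (Theorem \ref{removable}).

For neural networks the answer depends on the connections. Let neuron $j$ act on neuron $i$ with H\"older exponent $\beta_{ij}\in(0,1]$, and let $V$ have exponent $\gamma_i\in(0,1]$ in $x_i$. Then (S) implies strong local finite-time stability for all systems with these data if and only if
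\[
\prod_{(j\to i)\in\mathcal C}\beta_{ij}\ \ge\ \prod_{i\in\mathcal C}(1-\gamma_i)
\]
for every directed cycle $\mathcal C$. For (W) the inequalities must be strict (Theorem \ref{cycle}). Thus regularity of $V$ in one neuron compensates for roughness in the others on the same cycle. For every cyclic list of exponents violating the displayed inequality we construct an autonomous Hopfield network with nondecreasing activations and two neurons per entry of the list. It has a Lyapunov function satisfying (S), although its equilibria accumulate at the origin (Theorem \ref{hopfield}).

The Lyapunov theory of finite-time stability for continuous autonomous equations is developed in \cite{BB}, and absolutely continuous tubes are studied in \cite{FPR,FP}. Invariance and monotonicity along all solutions are known for Lipschitz right-hand sides \cite{CLSW,FPR}, for one-sided Lipschitz ones \cite{DRW}, and under a feedback realization hypothesis \cite{KMW,M}. Time-dependent Lyapunov pairs for accretive evolutions are treated in \cite{Bo}. The closest earlier idea belongs to the theory of viscosity solutions, where H\"older continuity of a solution can compensate for a Hamiltonian that is not Lipschitz in the state, see \cite{CIL}. Our penalization comes from that theory, and for a single pair of exponents the sufficiency of $\beta+\gamma>1$ should be regarded as a version of that idea. The passage from a cycle condition to positive weights is standard in small-gain theory, see \cite{DaRW}. The contribution of this paper consists of the three equivalences above, including their critical cases and the examples that prove necessity.

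\chapter{Strong finite-time stability with a non-Lipschitz Lyapunov function}

In this chapter we bound the amount by which a Lyapunov function can fail to decrease along a solution, and then show that this failure does occur. Let $\Oo\subset\R^n$ be an open neighborhood of the origin and consider
\begin{equation}\label{incl}
x'(t)\in F(t,x(t)).
\end{equation}

As in \cite{MNPR}, the map $F:[0,\infty)\times\Oo\multimap\R^n$ has nonempty compact convex values, is Lebesgue--Borel measurable, and is upper semicontinuous in $x$ for almost all $t$. Moreover $0\in F(t,0)$ and $|F(t,x)|\le\mu_0(t)(1+|x|)$ with $\mu_0$ locally integrable.

The function $V:[0,\infty)\times\Oo\to[0,\infty)$ is continuous and vanishes exactly for $x=0$. Its epigraph is absolutely continuous in time. That is, for every compact $Q\subset\Oo$ and $b>0$ there is a nonnegative $\mu\in L^1(0,b)$ such that for all $s,t\in[0,b]$ and $x\in Q$ some $y\in\Oo$ satisfies
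\begin{equation}\label{ac}
|y-x|\le\Big|\int_s^t\mu\Big|,\qquad V(t,y)\le V(s,x)+\Big|\int_s^t\mu\Big| .
\end{equation}
We call such a pair $(F,V)$ \emph{admissible}. All pairs below are admissible.

The function $c\ge0$ is locally integrable, with $\int_{t_0}^\infty c>0$ for all $t_0$. The function $g$ is continuous and increasing, $g(0)=0$, and $G(v)=\int_0^v ds/g(s)$ is finite. The contingent epiderivative and hypoderivative \cite{AF}, denoted by $D_\uparrow V(t,x)(1,w)$ and $D_\downarrow V(t,x)(1,w)$, are the lower and the upper limit of
\[
\frac{V(t+hs,x+h\hat w)-V(t,x)}{h}\qquad\text{as }h\to0^+,\ (s,\hat w)\to(1,w).
\]
Condition (W) or (S) \emph{holds at $t$} if it holds at $(t,x)$ for all $x\in\Oo\setminus\{0\}$. Clearly (S) implies (W).

The origin is \emph{strongly locally finite-time stable} if for all $t_0\ge0$ and $\eps>0$ there is $\delta>0$ such that every solution with $|x(t_0)|<\delta$ is bounded by $\eps$ and vanishes after a time that depends only on $(t_0,x(t_0))$. We call (W), or (S), \emph{conclusive} for a class of pairs if, for every pair in the class and all $c,g$ as above, its validity at almost all $t$ implies this kind of stability.

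A \emph{modulus} is a concave nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. Fix moduli $\omega$ and $\sigma$ with $\sigma(0^+)=0$. A pair is of \emph{class $(\omega,\sigma)$} if for every compact $Q\subset\Oo\setminus\{0\}$ and $b>0$ there are $M>0$ and $\ell\in L^1(0,b)$, $\ell\ge1$, such that
\begin{align}
\langle w-u,y-x\rangle&\le\ell(t)\,|y-x|\,\omega(|y-x|)
&&(x,y\in Q,\ u\in F(t,x),\ w\in F(t,y)),\label{om}\\
|V(t,y)-V(t,x)|&\le M\sigma(|y-x|)&&(x,y\in Q).\label{si}
\end{align}
Here (\ref{om}) is required for almost all and (\ref{si}) for all $t\in[0,b]$. We allow $\omega(0^+)>0$, and then (\ref{om}) is no restriction on $F$.

Let $\Omega$ and $\kappa$ be as in the Introduction. If $\Omega$ is finite, it is a concave homeomorphism of $[0,\infty)$ and we put $\rho=\Omega^{-1}$. If $\Omega$ is infinite (Osgood's condition), we put $\rho=0$ and $\kappa=0$. In both cases let
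\[
\psi=\sigma\circ\rho,\qquad
\Hp(A)=\lim_{\delta\to0^+}\inf\Big\{\sum_k\psi(|I_k|):\ A\subset\bigcup_kI_k,\ |I_k|<\delta\Big\},
\]
where the $I_k$ are intervals. Note that $\kappa=\liminf_{h\to0^+}\psi(h)/h$. We shall use Frostman's lemma for Borel sets, see \cite[Section II]{C}.

\begin{thm}\label{frost}
Let $\psi$ be continuous and nondecreasing with $\psi(0)=0$. If $N\subset\R$ is a Borel set and $\Hp(N)>0$, then there is a nonzero finite measure $\nu$ with compact support in $N$ such that $\nu(I)\le\psi(|I|)$ for every bounded interval $I$.
\end{thm}

For a solution $x(\cdot)$ we write $v(t)=V(t,x(t))$. The next proposition is the comparison step of \cite{MNPR}.

\begin{prop}\label{comp}
Suppose that every solution satisfies
\begin{equation}\label{dec}
v(b)-v(a)+\int_a^b c\,g(v)\le0
\end{equation}
on every interval $[a,b]$ on which it does not vanish. Then the origin is strongly locally finite-time stable, with settling time at most
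\begin{equation}\label{T}
T(t_0,x_0)=\inf\Big\{t\ge t_0:\ \int_{t_0}^tc\ge G(V(t_0,x_0))\Big\}.
\end{equation}
\end{prop}
\begin{prf}
The continuous function $v\ge0$ is nonincreasing on every interval where it is positive, so it is nonincreasing. While $v>0$, the monotone function $G(v)$ has derivative at most $-c$ almost everywhere. Hence $G(v(t))\le G(v(t_0))-\int_{t_0}^tc$ as long as $v(t)>0$.

Fix $t_1$ with $\int_{t_0}^{t_1}c>0$, and let $\Oo$ contain the closed $\eps$-ball. For small $|x_0|$ we have $G(V(t_0,x_0))<\int_{t_0}^{t_1}c$ and $V(t_0,x_0)<\min\{V(t,x):t_0\le t\le t_1,\ |x|=\eps\}$. A solution starting at $x_0$ therefore reaches $0$ by the time $T(t_0,x_0)\le t_1$ without meeting the sphere $|x|=\eps$, and it stays there.
\end{prf}

In the next two propositions $x:[a,b]\to\Oo\setminus\{0\}$ is a solution. We fix $d_0>0$ such that the closed $d_0$-neighborhood $Q$ of its range lies in $\Oo\setminus\{0\}$.

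\begin{prop}[Penalization Lemma]\label{pen}
Let $r:[a,b]\to\R$ be absolutely continuous and let $P(r,z)$ be $C^1$ near $r([a,b])\times\{|z|\le d_0\}$. Put
\[
v_P(t)=\min_{|z|\le d_0}\big\{V(t,x(t)+z)+P(r(t),z)\big\}
\]
and suppose that all minimizers satisfy $|z|\le d_0/2$. Then $v_P$ is absolutely continuous. For almost all $t$, every minimizer $z$ and every $w\in\R^n$ we have
\begin{equation}\label{vP}
v_P'(t)\le D_\uparrow V(t,x(t)+z)(1,w)+P_r\,r'(t)+\langle P_z,w-x'(t)\rangle ,
\end{equation}
where the derivatives of $P$ are taken at $(r(t),z)$.
\end{prop}
\begin{prf}
Let $z$ be a minimizer at time $s$, and let $y$ be given by (\ref{ac}) for the point $x(s)+z$. If $|t-s|$ is small, then $y-x(t)$ is a competitor at time $t$, at distance at most $|\int_s^t(\mu+|x'|)|$ from $z$. Hence $v_P(t)-v_P(s)\le C|\int_s^t(\mu+|x'|+|r'|)|$. Exchanging $s$ and $t$ gives absolute continuity.

Now let $v_P$, $x$ and $r$ be differentiable at $t<b$, let $z$ be a minimizer and put $y=x(t)+z$. For small $h>0$ and $(s,\hat w)$ near $(1,w)$,
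\[
v_P(t+hs)\le V(t+hs,y+h\hat w)+P\big(r(t+hs),\,y+h\hat w-x(t+hs)\big).
\]
Equality holds for $h=0$. Subtract it, divide by $h$ and take the lower limit.
\end{prf}

\begin{prop}[Defect estimate]\label{defect}
Assume (\ref{om}) and (\ref{si}) on $Q$, and (W) at almost all $t$. Put $L(t)=\int_a^t\ell$ and $E=\{t\in[a,b):D^+v(t)>-c(t)g(v(t))\}$, where $D^+$ is the upper right Dini derivative. Then
\[
v(b)-v(a)+\int_a^bc\,g(v)\le M\,\Hp(L(E)).
\]
\end{prop}
\begin{prf}
Fix $\eps>0$. Choose $d_1\in(0,d_0/2]$ such that $g(V(t,x(t)+z))\ge g(v(t))-\eps$ for $t\in[a,b]$ and $|z|\le d_1$. Choose $\delta>0$ with $\rho(\delta)<d_1$. We first prove that
\begin{equation}\label{short}
v(t)-v(s)+\int_s^tc\,(g(v)-\eps)\le M\psi(L(t)-L(s))\quad\text{if }0<L(t)-L(s)<\delta .
\end{equation}

For $\eta>0$ define $r$ on $[s,t]$ by $\int_{2\eta}^{r(\tau)}1/\omega=L(\tau)-L(s)$. Then $r'=\ell\omega(r)$, and $r(t)\to\rho(L(t)-L(s))$ as $\eta\to0$. So $r\le d_1$ for small $\eta$. Take
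\[
P(r,z)=A\,(|z|-r+\eta)_+^2,\qquad A\eta^2>\max v .
\]
For $r>\eta$ this function is $C^1$ and $P(r,0)=0$. Since $V\ge0$, a minimizer satisfies $P\le\max v$, hence $|z|<r$. By (\ref{om}), for every $w\in F(\tau,x(\tau)+z)$ the last two terms of (\ref{vP}) have sum at most
\[
2A\,(|z|-r+\eta)_+\,\ell\,\big(\omega(|z|)-\omega(r)\big)\le0 .
\]
Thus (W) gives $v_P'\le-c(g(v)-\eps)$ almost everywhere on $[s,t]$. Also $v_P(s)\le v(s)$ and $v_P(t)\ge v(t)-M\sigma(r(t))$. Integrating and letting $\eta\to0$ we get (\ref{short}).

By Lusin's theorem there is a compact $K\subset[a,b]$ such that $c|_K$ is continuous and $\int_{[a,b]\setminus K}c\,g(v)<\eps$. The function $q=\mathbf 1_K\,c\,g(v)$ is upper semicontinuous. Therefore
\[
u(t)=v(t)+\int_a^t(q-\eps c-\eps)
\]
satisfies $D^+u\le-\eps$ at every point of $[a,b)\setminus E$. By (\ref{short}), $u(t)-u(s)\le M\psi(L(t)-L(s))$ whenever $0<L(t)-L(s)<\delta$.

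We finish with the classical last-passage argument for Dini derivatives. Suppose that $u(b)>u(a)$. For $y\in[u(a),u(b))$ let $t_y$ be the last time at which $u=y$. Then $D^+u(t_y)\ge0$, so $t_y\in E$, and $t_y$ increases with $y$. Cover $L(E)$ by intervals $I_k$ shorter than $\delta$. The set of levels $y$ with $L(t_y)\in I_k$ has diameter at most $M\psi(|I_k|)$. Hence $u(b)-u(a)\le M\sum_k\psi(|I_k|)$. So in every case $u(b)-u(a)\le M\Hp(L(E))$, and it remains to let $\eps\to0$.
\end{prf}

The next example combines Peano's nonuniqueness phenomenon with a Frostman measure.

\begin{prop}\label{example}
Let $N\subset[0,\infty)$ be a Borel set with $\Hp(N)>0$. Then there are functions $c,g$ and a pair of class $(\omega,\sigma)$ on $\Oo=\R$, with $F$ jointly upper semicontinuous and $\ell$ constant, such that (W) holds at almost all $t$, (S) holds at all $t\notin N$, and some solution leaves the origin. If $\omega(0^+)=0$, then $F$ is single valued and continuous.
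\end{prop}
\begin{prf}
Since $\psi\not\equiv0$, the function $\Omega$ is finite. Extend it to $\R$ as an odd function. Take $\nu$ from Theorem \ref{frost}. It has no atoms. Let $K$ be its support and $[a,b]$ the convex hull of $K$. Multiply $\nu$ by a constant $C_0$ so that its mass exceeds $b-a$. Then $\nu([a,t])-t$ attains its minimum over $[a,b]$ at some $t_0<b$. We move the origin of time to $t_0$ and put $T=b-t_0$. The function $\Phi(t)=\nu([0,t])$ satisfies
\begin{equation}\label{Phi}
\Phi(t)\ge t\quad(0\le t\le T),\qquad |\Phi(t)-\Phi(s)|\le C_0\psi(|t-s|)\quad(s,t\ge0).
\end{equation}
In particular $0\in K$.

\emph{Construction.} Let $\xi(t)=\rho(t/2)$, so that $\xi'=\omega(\xi)/2$ for $t>0$. Let $\lambda\le\frac12$ be continuous, with $\lambda=\frac12$ on $[0,T/2]$ and $\lambda(T)=-4$. For $0\le t\le T$ and $x\ge0$ define
\begin{gather*}
f=\max\big\{-4\omega(x),\ \lambda(t)\omega(\xi(t))-4\omega(|x-\xi(t)|)\big\},\\
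\theta=t+\Omega(x-\xi(t)),\qquad U=4\Phi(\theta)-2t,\\
\chi=\min\{1,(4x/\xi(t)-1)_+\},\qquad V=\Omega(x)+\chi U,
\end{gather*}
with $\chi=1$ for $t=0$. We have $\theta\ge t/2$, so $U\ge0$. Also $f(t,0)=0$. By subadditivity of $\omega$, $f=-4\omega(x)$ for $t=0$ and for $t=T$. Extend $f$ and $V$ constantly in time outside $[0,T]$. Then extend $f$ as an odd and $V$ as an even function of $x$.

The function $V$ is continuous (at $(0,0)$ because $U(0,0)=0$) and vanishes exactly for $x=0$. Moreover $V-\Omega$ is nondecreasing in $x\ge0$. Consequently, at points with $x>0$ both contingent derivatives in the direction $(1,w)$ are nondecreasing in $w$.

Let $F(t,x)$ be the interval between the lower and the upper semicontinuous envelope of $f$. This map is jointly upper semicontinuous and has linear growth. For $x>0$ and $t\ne0$ we have $\max F=f$. If $\omega(0^+)=0$, then $f$ is continuous and $|f(t,x)-f(t,y)|\le8\omega(|x-y|)$. Otherwise (\ref{om}) follows from local boundedness. The function $\xi$ is a solution on $[0,T/2]$ and leaves the origin.

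\emph{The Lyapunov conditions.} We obtain them with right-hand side $-1$, which suffices for $c=1$ and $g(v)=\sqrt{v/(1+v)}$. By symmetry let $x>0$. For $t<0$ and for $t\ge T$, the monotonicity of $V-\Omega$ gives $D_\downarrow V(t,x)(1,f)\le-4$.

Let $0<t<T$. If $x\ge\xi/4$ and $x\neq\xi$, then $\omega(|x-\xi|)\le3\omega(x)$, so $f-\xi'\le-\frac43\omega(|x-\xi|)$. Near such a point $\theta$ is $C^1$, and its derivative in the direction $(1,f)$ is at most $-\frac13$. Hence $D_\downarrow U(t,x)(1,f)\le-2$. The same bound holds for $x=\xi$ and $t\notin K$, because there $\Phi(\theta)$ is locally constant. Apart from the points $x=\xi(t)$, $t\in K$, there are now two cases.
\begin{itemize}
\item If $x>\xi/2$, then $\chi=1$ nearby and $f\le\omega(\xi)/2\le\omega(x)$. So $D_\downarrow V(t,x)(1,f)\le1-2$.
\item If $x\le\xi/2$, then $\omega(|x-\xi|)\ge\omega(\xi)/2$, so $f\le-\omega(x)$. In directions close to $(1,f)$ the ratio $x/\xi$ decreases, and $\chi U$ does not increase. So $D_\downarrow V(t,x)(1,f)\le-1$.
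\end{itemize}
This proves (S) at all $t\notin K$. At a point $(t,\xi(t))$ use the path $h\mapsto(t+h,\xi(t+h)-\rho(h))$, on which $\theta$ is constant. Its initial direction is $(1,w)$ with $w=\xi'-\omega(0^+)$, so $D_\uparrow V(t,\xi)(1,w)\le\frac12-2$. Since $\min F(t,\xi)\le w$, condition (W) follows.

\emph{The modulus of $V$.} By (\ref{Phi}), $\Omega(r)\le C_0\sigma(r)$ for small $r$, so the term $\Omega(x)$ satisfies (\ref{si}). Since $|\Omega(z)-\Omega(\hat z)|\le2\Omega(|z-\hat z|)$, we have $|U(t,x)-U(t,y)|\le8C_0\sigma(|x-y|)$. If $0\le x<y$ and $\chi(t,x)\ne\chi(t,y)$, then $x<\xi/2$, so $U(t,x)\le4\Phi(t)\le8C_0\sigma(\xi)$. By concavity,
\[
(\chi(t,y)-\chi(t,x))\,U(t,x)\le32C_0\sigma(\xi)\min\{1,(y-x)/\xi\}\le32C_0\sigma(y-x).
\]
So (\ref{si}) holds on all bounded sets.

\emph{Condition (\ref{ac}).} It is enough to consider $s,t\in[0,T]$ and $0\le x\le X$. Put $h=|t-s|$. Let $L$ be a Lipschitz constant of $\xi$ on $[0,T]$, let $C=L+\omega(X+\xi(T))$ and take $y=(x-Ch)_+$. If $y=0$, then $V(t,y)=0$. Let $y>0$. Since $\Omega'\ge1/(C-L)$ on the relevant range, $\theta(t,y)\le\theta(s,x)$. If $\chi(s,x)<1$, then $p=x/\xi(s)<1$ and $y\le p\xi(s)-Lh\le p\xi(t)$. Thus $\chi(t,y)\le\chi(s,x)$ in every case. It follows that $V(t,y)\le V(s,x)+2h$.
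\end{prf}

\begin{thm}[Removable sets of times]\label{removable}
For a Borel set $N\subset[0,\infty)$ the following are equivalent.
\begin{enumerate}[(a)]
\item $\Hp(N)=0$.
\item The origin is strongly locally finite-time stable whenever $(F,V)$ is of class $(\omega,\sigma)$ with constant functions $\ell$, $F$ is jointly upper semicontinuous, (W) holds at almost all $t$, and (S) holds at all $t\notin N$.
\end{enumerate}
In this case the settling time is at most (\ref{T}).
\end{thm}
\begin{prf}
By Proposition \ref{example}, (b) implies (a). Assume (a) and take a solution that does not vanish on $[a,b]$. By joint upper semicontinuity and convexity, for every $t<b$ the distance from $(x(t+h)-x(t))/h$ to the compact set $F(t,x(t))$ tends to $0$ as $h\to0^+$. Hence
\begin{equation}\label{dini}
D^+v(t)\le\sup_{w\in F(t,x(t))}D_\downarrow V(t,x(t))(1,w),
\end{equation}
and so $E\subset N$ in Proposition \ref{defect}. The image under $L$ of an interval $I$ is covered by $\lceil\ell\rceil$ intervals of length $|I|$. Thus $\Hp(L(E))=0$, and Proposition \ref{comp} applies.
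\end{prf}

We return to right-hand sides that are only measurable in time.

\begin{thm}[Sharp moduli]\label{moduli}
For the class $(\omega,\sigma)$, condition (W) is conclusive if and only if $\kappa=0$, and condition (S) is conclusive if and only if $\kappa<\infty$. In the conclusive cases the settling time is at most (\ref{T}).
\end{thm}
\begin{prf}
Let $\kappa<\infty$. Covering an interval by pieces of equal length $h$, with $\psi(h)/h$ close to $\kappa$, shows that $\Hp(A)\le\kappa|A|$ for bounded intervals $A$. The same follows for all bounded sets, with $|A|$ the outer Lebesgue measure. If $\kappa=0$, Proposition \ref{defect} therefore gives (\ref{dec}) under (W) alone. Inequality (\ref{dini}) holds whenever $x'(t)$ exists and lies in $F(t,x(t))$. So under (S) the sets $E$ and $L(E)$ are Lebesgue null, and (\ref{dec}) holds for every finite $\kappa$. Now apply Proposition \ref{comp}.

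If $\kappa>0$, then $\Hp([0,1])>0$, and (W) is not conclusive by Proposition \ref{example}.

If $\kappa=\infty$, it suffices by the same proposition to find a compact Lebesgue null set $N$ with $\Hp(N)>0$. The numbers $\eps_k=\frac1k+\sup_{0<h\le2^{-k}}h/\psi(h)$ decrease strictly to $0$. Put $l_k=2^{-k}\eps_k$, so that $\psi(l_k)\ge2^{-k}$ for all $k$ from some $k_0$ on. Start with $[0,l_{k_0}]$ and repeatedly replace each interval of length $l_k$ by its two end intervals of length $l_{k+1}$. The resulting Cantor set $N$ is Lebesgue null. Give mass $2^{-k}$ to each of its intervals of length $l_k$. An interval $I$ with $l_{k+1}\le|I|<l_k$ meets at most two of them, so its mass is at most $2^{1-k}\le4\psi(|I|)$. Hence $\Hp(N)>0$.
\end{prf}

\begin{rem}\
\begin{enumerate}
\item Let $\omega(r)=r^\beta$ for $r>0$ and $\sigma(r)=r^\gamma$, where $0\le\beta<1$ and $0<\gamma\le1$. Then (S) is conclusive exactly for $\beta+\gamma\ge1$, and (W) exactly for $\beta+\gamma>1$. The critical dimension in Theorem \ref{removable} is $\gamma/(1-\beta)$. The case $\beta=0$, $\gamma=1$ contains \cite[Theorem 2.8]{MNPR}.
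\item If $\sigma(r)/r\to\infty$ as $r\to0^+$, then (S) is not conclusive even for continuous scalar equations. Indeed, let $\omega$ be the least concave majorant of $\sqrt{r/\sigma(r)}$. Then $\omega(0^+)=0$ and $\Omega(r)\le2\sqrt{r\sigma(r)}$, so $\kappa=\infty$.
\item If (S) holds at almost all $t$, any $w\in F(t,x(t)+z)$ can be used in (\ref{vP}). It is then enough to require (\ref{om}) for each $u$ and some $w$. This covers set-valued maps with modulus $\omega$ in the Hausdorff distance.
\end{enumerate}
\end{rem}

\chapter{Applications to neural networks}

The Hopfield model considered in \cite{MNPR} has the form
\begin{equation}\label{hop}
x_i'=-h_i(t,x_i)+\sum_{j=1}^nb_{ij}(t)\varphi_j(t,x_j)+I_i(t),\qquad i=1,\dots,n,
\end{equation}
with nondecreasing activations $\varphi_j$. Theorem \ref{moduli} sees only the least regular activation and the least regular variable of $V$. We now take the connections into account.

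Let $\Gamma$ be a directed graph on $\{1,\dots,n\}$, with loops allowed. Attach an exponent $\beta_{ij}\in(0,1]$ to each edge $j\to i$ and an exponent $\gamma_i\in(0,1]$ to each vertex. An admissible pair is of \emph{class $(\Gamma,\beta,\gamma)$} if (\ref{om}) and (\ref{si}) are replaced, with the same quantifiers, by
\begin{align}
\sgn(y_i-x_i)\,(w_i-u_i)&\le\ell(t)\sum_{j:\,j\to i}|y_j-x_j|^{\beta_{ij}},\qquad i=1,\dots,n,\label{netF}\\
|V(t,y)-V(t,x)|&\le M\sum_i|y_i-x_i|^{\gamma_i}.\label{netV}
\end{align}
For example, suppose that in (\ref{hop}) the $h_i(t,\cdot)$ are nondecreasing, the $b_{ij}$ are locally integrable, and $\varphi_j(t,\cdot)$ is $\beta_j$-H\"older uniformly in $t$. Then (\ref{netF}) holds with $\beta_{ij}=\beta_j$, where $j\to i$ means $b_{ij}\not\equiv0$.

We begin with the examples. They are autonomous Hopfield networks made of $m\ge1$ pairs of neurons arranged in a ring:
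\begin{equation}\label{twin}
\left\{
\begin{array}{l}
x_k'=-h_k(x_k)+\varphi^+_{k-1}(x_{k-1})-\varphi^-_{k-1}(\tilde x_{k-1}),\\[2pt]
\tilde x_k'=-h_k(\tilde x_k)+\varphi^+_{k-1}(x_{k-1})-\varphi^-_{k-1}(\tilde x_{k-1}),
\end{array}
\right.
\end{equation}
where indices are taken modulo $m$. We write $X=(x,\tilde x)$, denote the right-hand side by $f(X)$, and mark derivatives along $f$ by a dot. The field $f$ is tangent to the diagonal $\Pi=\{x=\tilde x\}$. So is the vector $\nn$ whose components $x_1,\tilde x_1$ equal $1$ and whose other components vanish. We use the notation $[s]^a=|s|^a\sgn s$.

\begin{prop}\label{auto}
Let $\beta_k\in(0,1]$ and $a_k\in(0,1)$ satisfy $\prod_{k=1}^m\beta_k\le\prod_{k=1}^m(1-a_k)$. Let $r_k>1$ solve the cyclic system $r_{k+1}=1+\beta_kr_k$, put $\Lambda=\max r_k$, and let the dilation $\Delta$ multiply $x_k$ and $\tilde x_k$ by $2^{r_k}$. Put $e=(1,\dots,1)$.

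There are increasing continuous functions $h_k$ and nondecreasing $\beta_k$-H\"older functions $\varphi_k^\pm$, all vanishing at $0$, and a continuous positive definite $S:\R^{2m}\to[0,\infty)$, such that
\begin{enumerate}[(i)]
\item $f(e)=0$, $f(\Delta X)=\frac12\Delta f(X)$ and $S(\Delta X)=2^{\Lambda+1}S(X)$;
\item outside $\{0\}\cup\{\Delta^je:j\in\mathbb Z\}$ the function $S$ is $C^1$ and $\dot S\le-cS^{\Lambda/(\Lambda+1)}$ for a constant $c>0$;
\item near $e$ the function $S$ is $a_k$-H\"older in $x_k$ and in $\tilde x_k$, and $\partial_\nn S(X)\to\infty$ as $X\to e$.
\end{enumerate}
\end{prop}
\begin{prf}
The $r_k$ exist because $\prod\beta_k<1$; namely $r_{k+1}=1+\beta_k+\beta_k\beta_{k-1}+\cdots$.

\emph{Step 1: the network.} Put $s_{kj}=2^{-jr_k}$ and
\[
\varphi_k(s)=\sum_{j\in\mathbb Z}\big(s_{kj}^{\beta_k}-|4(s-s_{kj})|^{\beta_k}\big)_+ .
\]
The summands have disjoint supports. By subadditivity, $0\le\varphi_k(s)\le|s|^{\beta_k}$, with equality on the right only at $0$ and at the points $s_{kj}$. Let $\varphi_k=\varphi_k^+-\varphi_k^-$ be the Jordan decomposition with $\varphi^\pm_k(0)=0$. The increment of $\varphi_k^+$ over an interval $I$ comes from at most two incomplete rising edges and from complete ones, whose heights form a geometric progression. Each edge contributes at most $(4|I|)^{\beta_k}$. So $\varphi_k^+$ is $\beta_k$-H\"older, and likewise $\varphi_k^-$.

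Let $\zeta_k$ be supported in $[-\frac14,\frac14]$, smooth outside $0$, and equal to $[z]^{1-a_k}$ near $0$. Put
\[
h_k(s)=[s]^{1-1/r_k}+\eps\sum_{j\in\mathbb Z}2^{-j(r_k-1)}\zeta_k(2^{jr_k}s-1).
\]
Since $\zeta_k'$ is bounded below, $h_k$ is strictly increasing for small $\eps\ge0$. The statements about $f$ in (i) follow from these formulas. It suffices to construct $S$ on the compact shell
\[
\Sigma=\Big\{X:\ 2^{-1/2}\le\max_k\big(\max\{|x_k|,|\tilde x_k|\}\big)^{1/r_k}\le2^{1/2}\Big\},
\]
whose dilates $\Delta^j\Sigma$ cover $\R^{2m}\setminus\{0\}$.

\emph{Step 2: the smooth part.} The functions
\[
S_0=\sum_k\frac{r_k\,|x_k|^{(\Lambda+1)/r_k}}{(r_k-1)(\Lambda+1)},\qquad
S_1=\sum_k|x_k-\tilde x_k|^{(\Lambda+1)/r_k}
\]
are $C^1$ and have the homogeneity required in (i). Since the $h_k$ are strictly increasing, $\dot S_1\le0$, with equality exactly on $\Pi$. Put $\xi_k=|x_k|^{1/r_k}$. For $\eps=0$ and $X\in\Pi$, Young's inequality gives
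\begin{equation}\label{young}
\dot S_0\le\sum_k\frac{\xi_k^{\Lambda+1-r_k}\xi_{k-1}^{r_k-1}-\xi_k^\Lambda}{r_k-1}
\le\frac1\Lambda\sum_k(\xi_{k-1}^\Lambda-\xi_k^\Lambda)=0 .
\end{equation}
Equality requires that all $\xi_k$ coincide and that $\varphi_k(x_k)=|x_k|^{\beta_k}$ for all $k$. On $\Sigma\cap\Pi$ this happens only at $e$.

\emph{Step 3: the singular part.} Write $Z=X-e=(z,\tilde z)$. Near $e$ the system reads $z_k'=u_k+l_k(z_k)$, $\tilde z_k'=u_k+l_k(\tilde z_k)$, where
\[
u_{k+1}=-(-4z_k)_+^{\beta_k}-(4\tilde z_k)_+^{\beta_k}\le0,\qquad
l_k(z)=1-(1+z)^{1-1/r_k}-\eps[z]^{1-a_k}.
\]
Put $p_1=1$ and $p_{k+1}=\beta_kp_k/(1-a_{k+1})$ for $1\le k<m$. The hypothesis on the products gives
\begin{equation}\label{p}
\beta_kp_k\le(1-a_{k+1})p_{k+1}\quad\text{for all }k\text{ modulo }m.
\end{equation}
Let $a=\min a_k$, and fix $q$ with $qa\ge2$ and $q\min p_k>\max p_k$. For $0<\eta\le1$ define
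\begin{gather*}
R_k=(z_k^2+\tilde z_k^2+|Z|^{2q})^{1/2},\qquad Q_k=\big((z_k-\tilde z_k)^2+\eta^2R_k^2\big)^{1/2},\\
\Theta=\sum_k(z_k+\tilde z_k)R_k^{a_k-1},\qquad \Xi=\sum_kQ_k^{a_k},\qquad J=\sum_kR_k^{a_k-1}|u_k| .
\end{gather*}
The functions $\Theta$ and $\Xi$ are smooth for $Z\ne0$ and extend continuously by $0$ to $Z=0$. We work on $B\setminus\{e\}$, where $B\subset\Sigma$ is a small open ball around $e$. Both $B$ and the constants in the following estimates are independent of $\eps,\eta\le1$.

We first claim that
\begin{equation}\label{dich}
J\ge\tfrac12\qquad\text{or}\qquad|z_k-\tilde z_k|\ge R_k/4\ \text{ for some }k.
\end{equation}
Let $\rho_i=\max\{|z_i|,|\tilde z_i|\}$, and let $\tau=\max_i\rho_i^{1/p_i}\le1$ be attained at $i=k$. By the choice of $q$, if $B$ is small then $R_i\le2\tau^{p_i}$ for all $i$. In particular $R_k\le2\rho_k$. If $|z_k-\tilde z_k|<R_k/4$, then $z_k$ and $\tilde z_k$ have the same sign and absolute values at least $\rho_k/2$. Hence $|u_{k+1}|\ge\tau^{\beta_kp_k}$, and (\ref{p}) gives
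\[
J\ge\tfrac12\,\tau^{\beta_kp_k-(1-a_{k+1})p_{k+1}}\ge\tfrac12 .
\]
This proves (\ref{dich}).

Next, $|l_k(z_k)|$ and $|l_k(\tilde z_k)|$ are at most $R_k+\eps R_k^{1-a_k}$. Since $R_k\ge|Z|^q$, we also have $R_k^{a_k-2}|Z|^{2q-1}\le|Z|^{qa_k-1}\le|Z|$. Consequently
\begin{equation}\label{Rdot}
R_k^{a_k-1}\dot R_k=\frac{z_k+\tilde z_k}{R_k}\,R_k^{a_k-1}u_k+O(\eps+|Z|^a),
\end{equation}
and therefore
\[
\dot\Theta=\sum_k\Big(2-(1-a_k)\frac{(z_k+\tilde z_k)^2}{R_k^2}\Big)R_k^{a_k-1}u_k+O(\eps+|Z|^a).
\]
Each bracket is at least $2a_k$. Further,
\[
\dot\Xi=\sum_ka_kQ_k^{a_k-2}(z_k-\tilde z_k)\big(l_k(z_k)-l_k(\tilde z_k)\big)+\sum_ka_kQ_k^{a_k-2}\eta^2R_k\dot R_k .
\]
We have $\eta R_k\le Q_k\le2R_k$. By (\ref{Rdot}), the second sum is $O(\eta^a(J+1))$. In the first sum,
\[
(z_k-\tilde z_k)\big(l_k(z_k)-l_k(\tilde z_k)\big)\le-\eps(1-a_k)R_k^{-a_k}(z_k-\tilde z_k)^2 .
\]
So all its terms are nonpositive, and a term with $|z_k-\tilde z_k|\ge R_k/4$ is at most $-\eps a_k(1-a_k)/64$. Using (\ref{dich}), we obtain constants $c_0\in(0,a]$ and $C_0$ such that
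\[
\dot\Theta\le-c_0J+C_0(\eps+|Z|^a),\qquad
\dot\Xi\le-c_0\eps\,\mathbf 1_{\{J<1/2\}}+C_0\eta^a(J+1).
\]
The same differentiation in the direction $\nn$ gives, after enlarging $C_0$,
\[
\partial_\nn\Theta\ge c_0R_1^{a_1-1}-C_0,\qquad|\partial_\nn\Xi|\le C_0\eta^a(R_1^{a_1-1}+1).
\]

Shrink $B$ so that $C_0|Z|^a\le c_0/8$. Consider only $\eps,\eta>0$ with
\begin{equation}\label{small}
C_0\eps\le c_0/8,\qquad C_0\eta^a\le c_0\eps/12,
\end{equation}
and put $H=\Theta+\Xi/\eps$. On $B\setminus\{e\}$ we then have
\[
\dot H\le c_0\Big(-\frac{11}{12}J+\frac13-\mathbf 1_{\{J<1/2\}}\Big)\le-\frac{c_0}8 ,
\]
and $\partial_\nn H\to\infty$ at $e$. For fixed $\eps$ and $\eta$, the derivatives of $H$ in $z_k$ and in $\tilde z_k$ are $O(R_k^{a_k-1})$. As $R_k\ge\max\{|z_k|,|\tilde z_k|\}$, the function $H$ is $a_k$-H\"older in these variables. Finally, $H\ge\Theta\ge-C$ on $B$ and, by (\ref{small}), $|H|\le C$ on $B\cap\Pi$, with $C$ independent of $\eps$ and $\eta$.

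\emph{Step 4: gluing.} Fix a smooth $\chi$ with compact support in $B$, with $0\le\chi\le1$ and $\chi=1$ near $e$. Define
\[
S=S_0+\delta\chi H+AS_1\quad\text{on }\Sigma
\]
and extend $S$ by homogeneity. For small $\delta>0$ and any $A>0$ it is positive definite and satisfies (iii). On $\Sigma\setminus\{e\}$ we have $\dot S\le Y+A\dot S_1$, where the function
\[
Y=\dot S_0+\delta\big(-\tfrac{c_0}8\chi+H\dot\chi\big)
\]
is continuous on all of $\Sigma$. On $\Sigma\cap\Pi$,
\[
Y\le\Big[\dot S_0\big|_{\eps=0}+\delta\big(-\tfrac{c_0}8\chi+C|\nabla\chi|\big)\Big]+C\eps ,
\]
with $C$ independent of $\delta,\eps,\eta$. By (\ref{young}) and its equality case, we can fix $\delta$ so small that the square bracket is negative on the compact set $\Sigma\cap\Pi$. Then we fix $\eps$ and $\eta$ satisfying (\ref{small}) so that $Y<0$ there. Since $\dot S_1<0$ on the compact set $\{X\in\Sigma:Y\ge0\}$, for large $A$ the function $Y+A\dot S_1$ has a negative maximum on $\Sigma$. Homogeneity gives (ii).
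\end{prf}

\begin{thm}[Lyapunov functions for networks that do not settle]\label{hopfield}
Let $\beta_k,\gamma_k\in(0,1]$ and $\prod_{k=1}^m\beta_k\le\prod_{k=1}^m(1-\gamma_k)$. There are a network (\ref{twin}), with increasing continuous $h_k$ and nondecreasing $\beta_k$-H\"older activations $\varphi_k^\pm$, and a function $V$ with the following properties.
\begin{enumerate}[(a)]
\item Nonzero equilibria accumulate at the origin, so the origin is not strongly locally finite-time stable.
\item The pair is admissible on $\R^{2m}$, and on bounded sets $V$ is $\gamma_k$-H\"older in $x_k$ and $\tilde x_k$, uniformly in $t$.
\item Condition (W) holds at almost all $t$, with a constant $c>0$ and $g(v)=v^\alpha$ for some $\alpha\in(\frac12,1)$. If the inequality between the products is strict, then so does (S).
\end{enumerate}
Properties (a)--(c) also hold for the restrictions of $f$ and $V$ to $\Pi$.
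\end{thm}
\begin{prf}
We use Proposition \ref{auto} and put $\alpha=\Lambda/(\Lambda+1)$. The equilibria $\Delta^{-j}e\in\Pi$ tend to $0$ as $j\to\infty$, and $f$ has at most linear growth.

\emph{Equal products.} Take $a_k=\gamma_k$ and $V=S$. Then (\ref{ac}) is trivial. By (ii), condition (W) holds away from the points $\Delta^je$. By (iii), $A(s)=(S(e)-S(e-s\nn))/s$ tends to $\infty$ as $s\to0^+$. Take the steps $h=s\sqrt{A(s)}\to0$ and the directions $-s\nn/h\to0=f(e)$. The difference quotients equal $-\sqrt{A(s)}$, so $D_\uparrow V(t,e)(1,0)=-\infty$. By homogeneity the same holds at every $\Delta^je$.

\emph{Strict inequality.} Choose $d<1$ so close to $1$ that the exponents $a_k=\gamma_k/d$ satisfy the hypothesis of Proposition \ref{auto}. Fix $\lambda>0$ with $\dot S\le-2\lambda$ on $\Sigma\setminus\{e\}$. Let $\chi$ be a new smooth cutoff, equal to $1$ near $e$ and supported in an open ball inside $\Sigma$ on which $\partial_\nn S\ge2\lambda$ away from $e$.

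Let $\Phi_0$ be the Cantor function of the symmetric self-similar Cantor set of dimension $d$ in $[0,1]$, extended by $\Phi_0(s+1)=\Phi_0(s)+1$. For $\vartheta>0$ put
\[
\Phi(s)=\vartheta\big(\Phi_0(s/\vartheta)+1\big),\qquad\pi(s)=\Phi(s)-s .
\]
The function $\Phi$ is nondecreasing, and it is locally constant outside a closed null set $K$. The function $\pi$ is $d$-H\"older and $0\le\pi\le2\vartheta$. Define
\[
V(t,X)=S(X)+\chi(X)\,\pi\big(\lambda t+S(X)\big)\qquad(t\in\R,\ X\in\Sigma),
\]
and extend it by $V(2t,\Delta X)=2^{\Lambda+1}V(t,X)$ and $V(t,0)=0$. Then $S\le V\le CS$ and $V$ is continuous.

Let $X\in\Sigma$, and let $(\hat t,\hat X)$ be a point near $(t,X)$ with $\Phi(\lambda\hat t+S(\hat X))\le\Phi(\lambda t+S(X))$. Expanding $\pi$ gives
\begin{equation}\label{incr}
\begin{split}
V(\hat t,\hat X)-V(t,X)\le{}&(1-\chi(\hat X))\big(S(\hat X)-S(X)\big)\\
&-\lambda\chi(\hat X)(\hat t-t)+2\vartheta|\chi(\hat X)-\chi(X)| .
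\end{split}
\end{equation}
For $X\ne e$ this applies in all directions close to $(1,f(X))$, because $\lambda t+S$ strictly decreases in them. For $X=e$ and $\lambda t+S(e)\notin K$ it applies to all nearby points, and there $\chi=1$. If $\vartheta$ is small, we get $D_\downarrow V(t,X)(1,f(X))\le-\lambda/2$ in both cases. On $\Delta^{-j}\Sigma$ this bound becomes $-2^{-j\Lambda}\lambda/2$, which is at most $-cV^\alpha$ for a constant $c>0$. Thus (S) holds outside the null set
\[
\bigcup_{j\in\mathbb Z}\{t:\ 2^j\lambda t+S(e)\in K\}.
\]

To check (\ref{ac}), consider straight lines with direction $(\tau,-\nn)$, where $|\tau|\le1$. Along them $D^+V\le C$ at all points with $X\in\Sigma$. On the support of $\chi$ this follows from (\ref{incr}), since $S$ and $\lambda t+S$ decrease along the line. Elsewhere $V=S$ has a bounded gradient. A bounded set is covered by $\{0\}$ and the shells $\Delta^{-j}\Sigma$ with $j\ge j_0$. Put $\tau_0=2^{j_0(r_1-1)}$. By scaling, along lines with direction $(\pm\tau_0,-\nn)$ we have $D^+V\le C2^{j(r_1-\Lambda-1)}$ on the $j$th shell, and this is bounded for $j\ge j_0$. Such a line meets $X=0$ at most once. Hence, locally uniformly in $X$,
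\[
V\big(t,X-|t-s|\nn/\tau_0\big)\le V(s,X)+C|t-s|
\]
for small $|t-s|$. For the remaining $s,t$ we take $y=X$ in (\ref{ac}) and use $V\le CS$.

\emph{Both cases.} On $\Sigma$ the function $V$ is $\gamma_k$-H\"older in $x_k$ and $\tilde x_k$, uniformly in $t$. On $\Delta^{-j}\Sigma$ the constant is multiplied by $2^{j(r_k\gamma_k-\Lambda-1)}$, which is summable over $j\ge j_0$. A segment parallel to an axis meets each shell in at most two intervals. This proves (b). All the directions used above, namely $f$ and $\nn$, are tangent to $\Pi$, and restriction does not increase a hypoderivative. This proves the last assertion.
\end{prf}

\begin{thm}[Cycle condition]\label{cycle}
Condition (S) is conclusive for the class $(\Gamma,\beta,\gamma)$ if and only if every simple directed cycle $\mathcal C$ of $\Gamma$, loops included, satisfies
\begin{equation}\label{cyc}
\prod_{(j\to i)\in\mathcal C}\beta_{ij}\ \ge\ \prod_{i\in\mathcal C}(1-\gamma_i).
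\end{equation}
Condition (W) is conclusive if and only if all these inequalities are strict. In the conclusive cases the settling time is at most (\ref{T}).
\end{thm}
\begin{prf}
Assume (\ref{cyc}) and give the edge $j\to i$ the weight $(1-\gamma_i)/\beta_{ij}$. Let $p_j$ be the largest product of weights along a directed walk starting at $j$, where the empty walk has product $1$. It exists because removing a cycle from a walk does not decrease the product. Then $p_j\ge1$ and
\begin{equation}\label{weights}
\beta_{ij}p_j\ge(1-\gamma_i)p_i\quad\text{for every edge }j\to i.
\end{equation}
If all inequalities (\ref{cyc}) are strict, we first increase every weight slightly. This makes all inequalities (\ref{weights}) strict.

Take a solution that does not vanish on $[a,b]$. For small $\eta>0$ put $\delta_i=\eta^{p_i}$ and
\[
P(z)=M\sum_i\delta_i^{\gamma_i-2}z_i^2 .
\]
Compare a minimizer $z$ in the definition of $v_P$ with the vector obtained by replacing $z_i$ with $0$. By (\ref{netV}), $\delta_i^{\gamma_i-2}z_i^2\le|z_i|^{\gamma_i}$, that is, $|z_i|\le\delta_i$. So Proposition \ref{pen} applies, and $v_P\to v$ uniformly as $\eta\to0$. The $i$th component of $P_z$ has the sign of $z_i$ and absolute value at most $2M\delta_i^{\gamma_i-1}$. Therefore (\ref{vP}), (\ref{netF}) and (W) give, almost everywhere,
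\[
v_P'\le-c\,\big(g(v)-o(1)\big)+2M\ell\sum_{j\to i}\eta^{\,\beta_{ij}p_j-(1-\gamma_i)p_i},
\]
where $o(1)$ is uniform in $t$ and the sum runs over all edges.

In the strict case the sum tends to $0$, and integration gives (\ref{dec}). In the general case the sum is at most $n^2$, so $v-2Mn^2\int_a^t\ell$ is nonincreasing. Hence $v$ is differentiable almost everywhere and $v(b)-v(a)\le\int_a^bv'$. Under (S), inequality (\ref{dini}) gives $v'\le-c\,g(v)$ almost everywhere, and (\ref{dec}) follows again. Proposition \ref{comp} completes the proof of sufficiency.

For necessity, take a simple cycle on which (\ref{cyc}) fails, in the case of (S), or is not strict, in the case of (W). Number it $1\to2\to\dots\to m\to1$, and let $\beta_k$ be the exponent of the edge leaving $k$. Apply Theorem \ref{hopfield} and restrict to $\Pi$. The restricted system is
\begin{equation}\label{ring}
x_k'=-h_k(x_k)+\varphi_{k-1}(x_{k-1}),\qquad k=1,\dots,m,
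\end{equation}
and it satisfies (\ref{netF}). For each remaining vertex $i$ take $x_i'=-[x_i]^{2\alpha-1}$ and add $x_i^2$ to $V$. The derivative of this term is $-2(x_i^2)^\alpha$. Where $x_1=\dots=x_m=0$, the original function has zero hypoderivative, since by homogeneity it is $o(|(x_1,\dots,x_m)|)$ uniformly in $t$. As $v^\alpha$ is subadditive, the Lyapunov condition is preserved with the constant $\min\{c,2\}$. The resulting pair is of class $(\Gamma,\beta,\gamma)$, and its equilibria accumulate at the origin.
\end{prf}

\begin{rem}\
\begin{enumerate}
\item Consider a network (\ref{hop}) that satisfies (\ref{netF}). If $V$ is Lipschitz in one neuron of each cycle and has arbitrary positive H\"older exponents in the others, then (W) already makes every solution near the origin settle. For two mutually connected neurons without loops, with $\frac12$-H\"older activations, the same holds when $\gamma_1\ge\frac34$ and $\gamma_2>0$. Theorem \ref{moduli} would require both exponents to exceed $\frac12$.
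\item For (S), the proof of sufficiency also allows discontinuous couplings, that is, an additional term $\ell(t)$ in (\ref{netF}), at every neuron $i$ with $\gamma_i=1$. Their contribution to $v_P'$ is at most $2Mn\ell$.
\item The activations in (\ref{ring}) are not monotone. Monotone activations are obtained on the doubled ring (\ref{twin}), each of whose simple cycles runs once or twice through the given list of exponents. We do not claim that (\ref{cyc}) is necessary on every fixed graph when only monotone activations are admitted.
\end{enumerate}
\end{rem}

\begin{thebibliography}{99}
\bibitem{AF} J.-P. Aubin, H. Frankowska: Set-Valued Analysis. Birkh\"auser, Boston, 1990.
\bibitem{BB} S. P. Bhat, D. S. Bernstein: Finite-time stability of continuous autonomous systems. SIAM J. Control Optim. 38 (2000), 751--766.
\bibitem{Bo} D. Bothe: Existence and qualitative theory for nonlinear accretive evolutions with Carath\'eodory forcing. arXiv:2608.18338.
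\bibitem{C} L. Carleson: Selected Problems on Exceptional Sets. Van Nostrand, Princeton, 1967.
\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory. Springer, New York, 1998.
\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions: Uniqueness of viscosity solutions of Hamilton--Jacobi equations revisited. J. Math. Soc. Japan 39 (1987), 581--596.
\bibitem{DaRW} S. Dashkovskiy, B. S. R\"uffer, F. R. Wirth: An ISS small gain theorem for general networks. Math. Control Signals Systems 19 (2007), 93--122.
\bibitem{DRW} T. Donchev, V. R\'ios, P. Wolenski: Strong invariance and one-sided Lipschitz multifunctions. Nonlinear Anal. 60 (2005), 849--862.
\bibitem{FP} H. Frankowska, S. Plaskacz: A measurable upper semicontinuous viability theorem for tubes. Nonlinear Anal. 26 (1996), 565--582.
\bibitem{FPR} H. Frankowska, S. Plaskacz, T. Rze\.zuchowski: Measurable viability theorems and the Hamilton--Jacobi--Bellman equation. J. Differential Equations 116 (1995), 265--305.
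\bibitem{KMW} M. Krastanov, M. Malisoff, P. Wolenski: On the strong invariance property for non-Lipschitz dynamics. arXiv:math/0403180.
\bibitem{M} M. Malisoff: Infinitesimal characterizations for strong invariance and monotonicity for non-Lipschitz control systems. arXiv:math/0405586.
\bibitem{MNPR} R. Matusik, A. Nowakowski, S. Plaskacz, A. Rogowski: Finite-time stability for differential inclusions with applications to neural networks. arXiv:1804.08440.
\end{thebibliography}
\end{document}
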